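# A Rearrangement Proof for Submodular Maximization with Limited Function Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** Downie, Gharesifard and Smith proved curvature guarantees for two greedy algorithms, one optimistic and one pessimistic, that evaluate a submodular objective only on small sets. Both guarantees were derived by solving a recursion for the value accumulated so far. We show that the pessimistic algorithm needs no recursion: its guarantee follows by sorting one list of numbers and applying Chebyshev's sum inequality. This argument also improves the ratio from $1-e^{-\Theta/n}$ to $\Theta/(n+1)$, where $n$ is the budget and $\Theta\in[2,n]$ depends on the curvature. For curvature at most $1/n$, the new ratio is tight up to a factor $1+1/n$. We also prove the optimistic guarantee and the underlying approximate-oracle theorem in full. There we match, but do not improve on, the simplest known argument.

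## I. Introduction

The greedy algorithm maximizes a monotone submodular function under a cardinality constraint to within a factor $1-1/e$ [2]. To do so, it evaluates the function on sets as large as the solution, and such values are not always available. A planner placing sensors may know the area of each footprint and the overlap of each pair, but not the area covered by ten sensors together.

Downie, Gharesifard and Smith [1] studied what can be achieved with such information. Their *optimistic* algorithm maximizes an upper estimate of the marginal return, and their *pessimistic* algorithm maximizes a lower estimate. Their main result is a curvature guarantee for each. Both proofs pass through a theorem on approximate greedy choices [1, Theorem III.1], which compares every partial solution with the optimum and solves the resulting recursion. This note examines how much of that argument is needed.

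*Statement of Contributions:* We give a new proof of the pessimistic guarantee that does not use the approximate greedy theorem in any form. It bounds the optimum once, estimates each gain separately, and adds the estimates. Its conclusion, Theorem IV.3, is strictly stronger than the original one.

We also prove the other approximation guarantees of [1] from the definitions and at full strength. For these, one Riemann sum replaces the induction in [1]. That device is known, and we claim no novelty for it. The $k$-wise optimistic guarantee includes the classical $1-1/e$ theorem as the case $k=n$, and we have not found a simpler proof of that theorem.

*Related Work:* The analysis of the greedy algorithm is due to Nemhauser, Wolsey and Fisher [2]. Approximate greedy choices were treated by Goundan and Schulz [3], and step-dependent factors by Wei, Iyer and Bilmes [4], whose theorem is the one used in [1]. The shortest proofs we know of such results track the gap to the optimum, either directly or through its logarithm, as in Young's notes on maximum coverage [5]. A continuous version appears in [6]. Section III is the logarithmic argument.

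Supermodularity of conditioning and the pairwise redundancy bound come from Corah and Michael [7]. Lemma IV.2 is the form of their bound used in [1], and we reprove it. Comparing a function with a fixed modular upper bound is also a familiar idea [8]. It underlies guarantees for selecting the best singletons in one round; see [9]. Our contribution is to apply such a comparison to the adaptive pessimistic algorithm, through a counting step and Chebyshev's sum inequality [10, §2.17]. We are not aware of an earlier statement of the resulting bound.

## II. Problem Definition

Let $X$ be a finite set. For $f:2^X\to\mathbb R$, write $f(T|A)=f(A\cup T)-f(A)$, and omit braces around singletons. The function is *submodular* if $f(x|A)\ge f(x|B)$ whenever $A\subseteq B$ and $x\notin B$. Throughout, $f$ is submodular and monotone, and $f(\emptyset)=0$.

Fix $1\le n\le|X|$, and let $S^*$ maximize $f$ among sets of size at most $n$. An algorithm selects distinct elements $x_1,\dots,x_n$, with ties broken arbitrarily. We write

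$$S_i=\{x_1,\dots,x_i\},\qquad S=S_n,\qquad g_i=f(x_i|S_{i-1}),$$

so that $g_i\ge0$ and $f(S)=\sum_i g_i$.

**Lemma II.1** (Subadditivity). *If $h$ is submodular and $h(\emptyset)=0$, then $h(T)\le\sum_{y\in T}h(y)$ for every $T$.*

*Proof.* Add the elements of $T$ one at a time. Adding $y$ raises the value by at most $h(y|\emptyset)=h(y)$. ∎

Apply the lemma to $h=f(\cdot|A)$ on $X\setminus A$, and use $f(S^*)\le f(A\cup S^*)$. This gives the standard bound

$$f(S^*)\le f(A)+\sum_{x\in S^*\setminus A}f(x|A)\qquad\text{for all }A\subseteq X.\tag{1}$$

## III. Pairwise and $k$-wise Algorithms

### A. Optimistic Algorithm

For $1\le k\le n$ and $x\notin A$, let

$$\bar f_k(x|A)=\min_{B\subseteq A,\ |B|<k}f(x|B).$$

Submodularity gives $\bar f_k(x|A)\ge f(x|A)$, with equality when $|A|<k$. The *$k$-wise optimistic algorithm* chooses $x_i$ to maximize $\bar f_k(x|S_{i-1})$ over $x\notin S_{i-1}$. The pairwise algorithm is the case $k=2$. The *$k$-marginal curvature* of [1] is

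$$c_k(x|A)=1-\frac{f(x|A)}{\bar f_k(x|A)},$$

which we take to be $0$ if the denominator vanishes.

### B. Approximate Value Oracles

The next statement is [1, Theorem III.1], written in terms of the reciprocals $\beta_i=1/\alpha_i$ of the approximation factors used there.

**Theorem III.1.** *Suppose that $\beta_1,\dots,\beta_n\ge0$ satisfy*

$$g_i\ge\beta_i\,f(x|S_{i-1})\qquad\text{for all }i\text{ and all }x\notin S_{i-1}.\tag{2}$$

*Then $f(S)\ge\big(1-e^{-\frac1n\sum_i\beta_i}\big)f(S^*)$.*

*Proof.* We may assume $f(S)<f(S^*)$. By (1) and (2), $\beta_i\big(f(S^*)-f(S_{i-1})\big)\le ng_i$. A left Riemann sum of an increasing function is at most its integral, so

$$\frac1n\sum_{i=1}^n\beta_i\le\sum_{i=1}^n\frac{f(S_i)-f(S_{i-1})}{f(S^*)-f(S_{i-1})}\le\int_0^{f(S)}\frac{dt}{f(S^*)-t}=-\ln\Big(1-\frac{f(S)}{f(S^*)}\Big).$$

Rearranging gives the claim. ∎

### C. Performance of the Optimistic Algorithm

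**Corollary III.2** ([1, Theorems III.3, III.7 and Corollaries III.4, III.8]). *The $k$-wise optimistic algorithm satisfies (2) with $\beta_i=1-c_k(x_i|S_{i-1})$. Consequently,*

$$f(S)\ge\Big(1-e^{-\frac1n\left(k+\sum_{i=k+1}^n(1-c_k(x_i|S_{i-1}))\right)}\Big)f(S^*).$$

*Proof.* For $x\notin S_{i-1}$,

$$g_i=\beta_i\bar f_k(x_i|S_{i-1})\ge\beta_i\bar f_k(x|S_{i-1})\ge\beta_if(x|S_{i-1}).$$

Since $\beta_i=1$ for $i\le k$, Theorem III.1 gives the bound. ∎

## IV. Pairwise Algorithms under Supermodularity of Conditioning

### A. Lower Estimates and Post-Hoc Bounds

**Definition IV.1** ([7], [1]). The function $f$ has *supermodularity of conditioning* if

$$f(T|A)-f(T|A\cup C)\ge f(T|B)-f(T|B\cup C)$$

for all $T\subseteq X$, $A\subseteq B\subseteq X$ and $C\subseteq X\setminus B$.

We assume this property throughout the section. For $x\notin A$, set

$$\underline f(x|A)=f(x)-\sum_{y\in A}\big(f(x)-f(x|y)\big).$$

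**Lemma IV.2** ([1, Theorem IV.3]). *We have $f(x|A)\ge\underline f(x|A)$.*

*Proof.* With $T=\{x\}$ and $C$ a singleton, Definition IV.1 says that $h(A)=f(x)-f(x|A)$ is submodular. Apply Lemma II.1 to $h$. ∎

It follows that every algorithm satisfies (2) with

$$\beta_i=\frac{\max\{\underline f(x_i|S_{i-1}),\,0\}}{\max_{x\notin S_{i-1}}\bar f_2(x|S_{i-1})},$$

where any $\beta_i\ge0$ will do if the denominator vanishes. Theorem III.1 then gives the post-hoc bound of [1, Algorithm 1]. Theorem III.1 is not used again.

### B. Pessimistic Algorithm

The *pessimistic algorithm* chooses $x_i$ to maximize $\underline f(x|S_{i-1})$ over $x\notin S_{i-1}$. In particular, $x_1$ is a best singleton. The algorithm is therefore optimal for $n=1$, and we assume $n\ge2$.

The *$2$-cardinality curvature* $\tau$, denoted $\tau_2$ in [1], is the least number in $[0,1]$ such that

$$f(x)-f(x|y)\le\tau f(x)\qquad\text{for all }x\ne y.\tag{3}$$

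Define

$$\theta_1=\theta_2=1,\qquad\theta_i=\max\{1-(i-1)\tau,\,0\}\quad(3\le i\le n),\qquad\Theta=\sum_{i=1}^n\theta_i.$$

The idea is to give each element a fixed weight after the first step. Step $i$ earns at least a fraction $\theta_i$ of the $i$th largest weight, so the largest fractions multiply the largest weights.

**Theorem IV.3.** *The pessimistic algorithm satisfies*

$$f(S)\ge\frac{\Theta}{n+1}\,f(S^*).$$

*Proof.* Let $2\le i\le n$ and $x\notin S_{i-1}$. Lemma IV.2 and the choice of $x_i$ give $g_i\ge\underline f(x|S_{i-1})$. The right side equals $f(x|x_1)$ when $i=2$, and is always at least $(1-(i-1)\tau)f(x)$ by (3). Since $g_i\ge0$ and $f(x)\ge f(x|x_1)$, we obtain

$$g_i\ge\theta_i\,f(x|x_1).\tag{4}$$

Let $w_1=f(x_1)$, and let $w_2\ge w_3\ge\cdots$ list the numbers $f(x|x_1)$ for $x\ne x_1$, followed by zeros. We have $w_1\ge w_2$ because $x_1$ is a best singleton. By (1) with $A=\{x_1\}$,

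$$f(S^*)\le w_1+\dots+w_{n+1}.$$

The weights $w_2,\dots,w_i$ belong to $i-1$ elements, of which at most $i-2$ lie in $S_{i-1}$. Applying (4) to one of the others gives $g_i\ge\theta_iw_i$. This also holds for $i=1$.

Put $\theta_{n+1}=0$. Both $(\theta_i)$ and $(w_i)$ are nonincreasing, so

$$f(S)\ge\sum_{i=1}^{n+1}\theta_iw_i\ge\frac1{n+1}\Big(\sum_{i=1}^{n+1}\theta_i\Big)\Big(\sum_{i=1}^{n+1}w_i\Big)\ge\frac{\Theta}{n+1}f(S^*).$$

The middle step is Chebyshev's sum inequality, obtained by expanding $\sum_{i<j}(\theta_i-\theta_j)(w_i-w_j)\ge0$. ∎

**Corollary IV.4** ([1, Theorem IV.6 and Corollary IV.7]). *The pessimistic algorithm satisfies (2) with $\beta_i=\theta_i$, and*

$$f(S)\ge\Big(1-e^{-\frac1n\left(2+\sum_{i=3}^n(1-\min\{(i-1)\tau,1\})\right)}\Big)f(S^*).$$

*Proof.* Condition (2) follows from the choice of $x_1$ when $i=1$, and from (4) and submodularity otherwise. The displayed ratio is $1-e^{-2s}$ with $s=\Theta/(2n)$. Since $\tanh s<s$ and $\Theta\ge2$,

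$$1-e^{-2s}=\frac{2\tanh s}{1+\tanh s}<\frac{2s}{1+s}=\frac{\Theta}{n+\Theta/2}\le\frac{\Theta}{n+1}.$$

The bound now follows from Theorem IV.3. ∎

### C. Comparison of Proofs and Bounds

*Structure of the Proofs:* Even in its shortest form, the route through Theorem III.1 applies (1) to all $n$ partial solutions. Each gain is bounded in terms of the earlier gains, and this coupled system must then be solved by induction or by a potential function. The proof of Theorem IV.3 applies (1) once, to a singleton. Its estimates $g_i\ge\theta_iw_i$ involve no other gains and are simply added. The exponential appears only in checking that the earlier bound is weaker.

*Tightness of Bounds:* The ratio in Corollary IV.4 never exceeds $1-1/e$, whereas $\Theta/(n+1)$ tends to $1$ as $n\to\infty$ with $n\tau\to0$. For $n=20$ and $\tau=0.01$, the two ratios are about $0.596$ and $0.862$. The following example shows that little is lost when $\tau\le1/n$.

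**Example IV.5.** Let $0\le\tau\le1/n$. Take regions $V_1,\dots,V_n$ of unit area such that every two overlap in area $\tau$ and no three meet. From each cell of their Venn diagram inside $\bigcup_iV_i$, cut $n$ disjoint slices, each a fraction $\tau$ of the cell. Let $O_j$ be the union of the $j$th slices, enlarged to unit area with ground that no other region covers. The $O_j$ are disjoint, and each meets each $V_i$ in area $\tau$.

Let $f$ be the area covered by a selection from these $2n$ regions. Its curvature is $\tau$. It satisfies Definition IV.1, since the left side there is the area covered by both $T$ and $C$ but not by $A$. After $V_1,\dots,V_{i-1}$ are chosen, every remaining region has lower estimate $1-(i-1)\tau$. The algorithm may therefore select all the $V_i$, giving

$$f(S)=n-\binom n2\tau=\Theta-\tau,\qquad f(S^*)=n.$$

The worst-case ratio thus lies between $\Theta/(n+1)$ and $\Theta/n$.

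**Remark IV.6.** Under Definition IV.1, Theorem IV.3 also holds for the pairwise optimistic algorithm. The two rules agree at the first two steps, so it suffices to check (4) for $i\ge3$. Let $M=\max_{x\notin S_{i-1}}f(x)$. The optimistic choice and (3) give $f(x_i|x_1)\ge\bar f_2(x_i|S_{i-1})\ge(1-\tau)M$. By Lemma IV.2 and (3),

$$g_i\ge f(x_i|x_1)-(i-2)\tau M\ge(1-(i-1)\tau)M.$$

Together with $g_i\ge0$, this gives (4). This bound does not replace Corollary III.2, which needs no supermodularity of conditioning.

## V. Conclusions and Future Work

The pessimistic guarantee of [1] follows from subadditivity, a counting step and Chebyshev's sum inequality, and this argument yields a better ratio than the recursive one. The other guarantees follow from the known logarithmic argument. We leave open the exact worst-case ratio of the pessimistic algorithm, in particular for $\tau>1/n$.
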